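\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Uball}{{\mathbb B}}
\newcommand{\Oball}{{\mathbb U}}
\newcommand{\cl}{{\rm cl}\,}
\newcommand{\bd}{{\rm bd}\,}
\newcommand{\inte}{{\rm int}\,}
\newcommand{\vol}{{\rm vol}}
\newcommand{\IGE}{{\rm IGE}}
\newcommand{\Sol}{{\mathcal S}ol}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\oball}[2]{{\rm U}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}(#1,#2)}
\newcommand{\Haus}[2]{{\rm Haus}(#1,#2)}
\newcommand{\dimM}{\dim_{\rm M}}
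\newcommand{\dimH}{\dim_{\rm H}}

\title[On the boundary of solution sets to set-inclusive systems]{On the boundary
of solution sets to set-inclusive constraint systems: metric increase and
dimension estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
The metric $C$-increase property is a regularity condition for constraint
systems $F(x)\subseteq C$, where $F$ is a set-valued mapping on $\R^n$ and $C$
is a convex cone. This paper asks how large the boundary of the solution set
can be under that condition. If $F$ has increase constant $\alpha$ and
Lipschitz constant $\ell$, and $\theta=(\alpha-1)/\ell$, the boundary is shown
to have dimension at most $n-\theta^{n-1}$. This estimate has the correct order
both as $\theta\to0$ and as $\theta\to1$; in particular, fractal boundaries
occur for every $\theta<1$. The same bound is obtained for the boundary of any
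John domain with constant $\theta$. It identifies the best constant in the
Trotsenko--Koskela--Rohde estimate $n-c(n)\theta^{n-1}$ as $c(n)=1$, and for
$\theta\to1$ it replaces the logarithmic rate of convergence to $n-1$ given by
porosity with the optimal, linear one. A H\"older estimate for the volume of
the set of nearly active points is derived as an application.
\end{abstract}

\maketitle

\begin{flushright}
{\small ``A boundary is that which is an extremity of anything'',\\
Euclid, {\it Elements}, Book I, Definition 13.}
\end{flushright}


\section{Introduction} \label{Sect1}

A regularity condition on a constraint system usually serves two purposes. It
allows one to estimate the distance from the feasible region by a residual,
and it keeps that region from being too irregular. For a smooth inequality
with nonvanishing gradient the two effects come together: an error bound holds,
and the points where the constraint is active form a hypersurface. When
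gradients are replaced by a metric condition, the error bound is retained by
design. What becomes of the hypersurface is less clear.

This paper studies that issue for the set-inclusive generalized equation
$$
  \hbox{find $x\in\R^n$ such that}\ F(x)\subseteq C,  \leqno (\IGE)
$$
where $n\ge2$, $F:\R^n\rightrightarrows\R^m$ is a set-valued mapping and
$C\subseteq\R^m$ is a closed, convex and pointed cone. Its solution set is
denoted by $\Sol$. The regularity condition suited to $(\IGE)$ is Uderzo's
metric $C$-increase property \cite{Uder19}, which comes with a constant
$\alpha>1$. In \cite{Uder18} it is used to obtain a local error bound and to
describe the contingent cone to $\Sol$; later it was applied to parametric
stability and implicit function theorems \cite{Uder20,Uder24}. The question
addressed here is the following: {\it how large can the boundary of $\Sol$ be,
if $F$ is Lipschitz and metrically $C$-increasing, and how does the answer
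depend on $\alpha$?}

\begin{example}[Robust constraints checked within a tolerance] \label{ex:tol}
Let $F(x)=\{f(x,\omega):\ \omega\in\Omega\}$ collect the values of an uncertain
constraint over all scenarios. If these values are known up to an error
$\epsilon$, the feasibility of $x$ remains in doubt when
$$
  F(x)\subseteq C+\epsilon\Uball \qquad\hbox{and}\qquad
  F(x)+\epsilon\Uball\not\subseteq C,
$$
where $\Uball$ is the unit ball. For a regular smooth inequality such points
locally fill a volume of order $\epsilon$. In general this volume is at least
that of a layer around $\bd\Sol$, so its decay is limited by the dimension of
$\bd\Sol$.
\end{example}

The answer is expressed through the ratio $\theta=(\alpha-1)/\ell\in(0,1]$,
where $\ell$ is a Lipschitz constant of $F$. If $D_n(\theta)$ denotes the
supremum of the local Minkowski dimension of $\bd\Sol$ over all systems with
ratio $\theta$, it will be proved that
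\begin{equation}   \label{in:summary}
  \max\left\{n-1+\frac{1-\theta}{500},\ n-c_n\theta^{n-1}\right\}
  \le D_n(\theta)\le n-\theta^{n-1},
\end{equation}
with $c_n$ depending only on $n$. Thus $D_n(\theta)-(n-1)$ has exactly the
order $1-\theta$, and $n-D_n(\theta)$ has exactly the order $\theta^{n-1}$.

Metric increase acts on $\Sol$ through a twisted cone condition, of the kind
that defines John domains \cite{John61,MarSar79}. The upper estimate in
$(\ref{in:summary})$ should therefore be compared with what is known about
those domains. By work of Trotsenko \cite{Trot81} and of Koskela and Rohde
\cite{KosRoh97}, the boundary of a John domain with constant $\theta$ has
dimension at most $n-c(n)\theta^{n-1}$, for some $c(n)>0$ (see \cite{Niem06}
for extensions). With an unspecified constant, this does not tell whether the
dimension approaches $n-1$ as $\theta\to1$. That it does so follows from the
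theory of porous sets: Salli's theorem \cite{Sall91} gives the bound
$$
  n-1+O\left(1\Big/\log\frac1{1-\theta}\right),
$$
and porosity alone can give nothing better. Power rates are known for sets
which are close to a hyperplane at all locations and scales \cite{MatVuo90}.
The twisted cone condition, however, is one-sided and implies no such flatness:
the closed exterior of any convex body satisfies it with $\theta=1$.

The estimate $n-\theta^{n-1}$ is proved here for all John domains, and it
appears to be new in that setting too, even in the plane, where it reads
$2-\theta$. It says that one can take $c(n)=1$, which is the largest value
compatible with the case $\theta=1$, and it gives the optimal rate as
$\theta\to1$. The proof uses no covering or maximal function argument, which is
why no constant is lost. It compares the volume swept by a moving ball with the
volume swept by a larger concentric ball, and this leads to a differential
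inequality with exponent $\theta^{n-1}$.

Section \ref{Sect2} relates metric increase to twisted cones and establishes
the volume comparison. Section \ref{Sect3} contains the dimension estimate,
followed by the two examples that give the lower bounds in
$(\ref{in:summary})$. Section \ref{Sect4} returns to Example \ref{ex:tol}.


\section{Analysis tools} \label{Sect2}

The Euclidean norm is written $|\cdot|$. The closed and the open ball with
center $x$ and radius $r$ are $\ball{x}{r}$ and $\oball{x}{r}$, and the
corresponding unit balls are $\Uball$ and $\Oball$. For a set $A$, put
$\ball{A}{r}=\{x:\ \dist{x}{A}\le r\}$. The symbols $\vol$ and ${\rm Haus}$
stand for the Lebesgue measure and the Hausdorff distance, and $\dimH$ and
$\dimM$ for the Hausdorff and the upper Minkowski dimension. Recall that
$\dimH\le\dimM$ (see \cite{Falc03}). The local dimension of $A$ at $\bar x$ is
$$
  \dimM(A;\bar x)=\lim_{\rho\downarrow0}\dimM(A\cap\ball{\bar x}{\rho}).
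$$
A {\it path from $x$} is a $1$-Lipschitz mapping $\gamma:[0,T]\longrightarrow
\R^n$, $T\ge0$, with $\gamma(0)=x$. Set-valued mappings are assumed to have
nonempty closed values.

\subsection{Metric $C$-increase and its ratio}

Item (i) below is taken from \cite{Uder19}. It is the notion used in
\cite{Uder18} when $\bar x$ is interior to the additional geometric constraint
considered there.

\begin{definition}[Increase ratio]   \label{def:ratio}
A mapping $F:\R^n\rightrightarrows\R^m$ is said

(i) to be {\it metrically $C$-increasing} around $\bar x$, with constant
$\alpha>1$, if for some $\delta>0$
\begin{equation}   \label{in:incr}
 \forall x\in\ball{\bar x}{\delta},\ \forall r\in(0,\delta),\
 \exists z\in\ball{x}{r}:\ \ball{F(z)}{\alpha r}\subseteq\ball{F(x)+C}{r};
\end{equation}

(ii) to be {\it Lipschitz} around $\bar x$, with constant $\ell>0$, if
$\Haus{F(x)}{F(x')}\le\ell|x-x'|$ for all $x,x'$ near $\bar x$;

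(iii) to have {\it increase ratio} $\theta$ around $\bar x$ if (i) and (ii)
hold with $(\alpha-1)/\ell=\theta$.

\noindent The supremum of the constants in (i) and the infimum of those in (ii)
are denoted by ${\rm inc}_C(F;\bar x)$ and ${\rm lip}(F;\bar x)$.
\end{definition}

Let $W$ be the nonempty set of unit vectors $w\in\R^m$ such that
$\langle w,c\rangle\ge0$ for all $c\in C$. The {\it margin} of the constraint
at $x$ is
$$
  \mu(x)=\inf\{\langle w,y\rangle:\ w\in W,\ y\in F(x)\}.
$$

\begin{remark}   \label{rem:margin}
(i) By separation, for every $\epsilon\ge0$ one has $F(x)+\epsilon\Uball
\subseteq C$ iff $\mu(x)\ge\epsilon$, and $F(x)\subseteq C+\epsilon\Uball$ iff
$\mu(x)\ge-\epsilon$. In particular, $\Sol=\{\mu\ge0\}$.

(ii) If $F$ is Lipschitz around $\bar x\in\Sol$ with constant $\ell$, then
$\mu$ is finite and $\ell$-Lipschitz near $\bar x$. Hence $\mu$ vanishes on
$\bd\Sol$ near $\bar x$.

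(iii) Minimizing $\langle w,\cdot\rangle$ over both sides of the inclusion in
$(\ref{in:incr})$, and then minimizing over $w\in W$, gives
$\mu(z)\ge\mu(x)+(\alpha-1)r$.
\end{remark}

\subsection{Twisted cones}

The following is a local version of the John condition.

\begin{definition}[Twisted cone condition]
Let $\theta\in(0,1]$. A set $A\subseteq\R^n$ is {\it $\theta$-John} around
$\bar x\in A$ if there is $\delta>0$ such that from every
$x\in A\cap\ball{\bar x}{\delta}$ there is a path $\gamma$ with
$$
  \ball{\gamma(t)}{\theta t}\subseteq A,\quad\forall t\in[0,\delta].
$$
\end{definition}

\begin{remark}   \label{rem:unions}
(i) If $A$ is closed and $\delta$ is fixed, the points from which such a path
exists form a closed set, by the Arzel\`a--Ascoli theorem.

(ii) Given a family of paths defined on $[0,T]$, $T>0$, let $A$ be the closure
of the union of all the balls $\ball{\gamma(s)}{\theta s}$. Then $A$ is
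$\theta$-John around each of its points. Indeed, let
$a=|x-\gamma(s)|\le\theta s$. Move from $x$ straight to $\gamma(s)$ at unit
speed, then follow $\gamma$, and finally rest at $\gamma(T)$. At a time
$t\le a$ the ball of radius $t$ around the current point lies in
$\ball{\gamma(s)}{\theta s}$. At a time $t\in[a,T]$ the current point is
$\gamma(s')$, with $s'=\min\{s+t-a,T\}\ge t$. The remaining points of $A$ are
covered by (i).
\end{remark}

\begin{proposition}[Paths of increase]   \label{pro:paths}
Let $F$ have increase ratio $\theta=(\alpha-1)/\ell$ around $\bar x\in\Sol$.
Then there is $\delta>0$ such that $\mu$ is $\ell$-Lipschitz on
$\ball{\bar x}{3\delta}$ and from every $x\in\ball{\bar x}{\delta}$ there is a
path $\gamma_x$ with
\begin{equation}   \label{in:ascent}
  \mu(\gamma_x(t))\ge\mu(x)+\theta\ell t,\quad\forall t\in[0,\delta].
\end{equation}
Consequently, $\theta\le1$ and $\Sol$ is $\theta$-John around $\bar x$.
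\end{proposition}

\begin{proof}
Choose $\delta$ so that $\mu$ is $\ell$-Lipschitz on $\ball{\bar x}{3\delta}$
and $(\ref{in:incr})$ holds with $3\delta$ in place of $\delta$. Given an
integer $N\ge1$, Remark \ref{rem:margin}(iii) yields points
$x=x_0,\dots,x_N$ in $\ball{\bar x}{2\delta}$ with
$$
  |x_{k+1}-x_k|\le\delta/N,\qquad \mu(x_{k+1})\ge\mu(x_k)+\theta\ell\delta/N.
$$
The piecewise affine paths taking the value $x_k$ at time $k\delta/N$ have a
uniformly convergent subsequence, whose limit satisfies $(\ref{in:ascent})$.
The Lipschitz property of $\mu$ now gives $\theta\le1$, as well as
$\mu\ge\mu(x)$ on $\ball{\gamma_x(t)}{\theta t}$.
\end{proof}

To turn examples of sets into examples of constraint systems, one needs to go
in the opposite direction without changing $\theta$. The next auxiliary result
does so by means of a value function. It may be compared with the
representation of epi-Lipschitz sets by Lipschitz inequalities in
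\cite{CzaThi18}, where the signed distance itself suffices.

\begin{proposition}   \label{pro:realize}
Let $\inte C\ne\varnothing$ and let $A\subseteq\R^n$ be closed and
$\theta$-John around $\bar x\in\bd A$. Then $A=\Sol$ for some mapping $F$ with
increase ratio $\theta$ around $\bar x$.
\end{proposition}

\begin{proof}
The function $d(x)=\dist{x}{\R^n\setminus A}-\dist{x}{A}$ is $1$-Lipschitz,
vanishes at $\bar x$, and satisfies $A=\{d\ge0\}$. With $\delta$ as in the John
condition, put $R=\theta\delta$ and $V=\oball{\bar x}{R}$. For a path
$\gamma$ defined on $[0,T]$, let
$$
  q(\gamma)=\min_{0\le t\le T}\,[d(\gamma(t))-\theta t],
$$
and let $u(x)$ be the supremum of $q(\gamma)$ over all paths from $x$ that end
outside $V$. Then $-\infty<u\le d$, and $u=d$ outside $V$. If $x\in A\cap V$,
the John condition gives a path with $q(\gamma)\ge0$, which ends outside $V$
because $|\gamma(\delta)-\bar x|\ge d(\gamma(\delta))\ge R$. Hence
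$A=\{u\ge0\}$.

If a path $\gamma$ from $x$ is preceded by the segment from $x'$ to $x$, of
length $a$, then $q$ decreases by at most $a$. Indeed, along the segment the
quantity to be minimized is at least $d(x)-(a-t)-\theta t\ge q(\gamma)-a$, and
afterwards it is at least $q(\gamma)-\theta a$. So $u$ is $1$-Lipschitz.

Let $x\in\ball{\bar x}{R/2}$ and $r\in(0,R/2)$. A path $\gamma$ from $x$ ending
outside $V$ has $T>r$, and deleting its part over $[0,r)$ shows that
$u(\gamma(r))\ge q(\gamma)+\theta r$. Therefore a maximizer $z$ of $u$ over
$\ball{x}{r}$ satisfies $u(z)\ge u(x)+\theta r$.

Now take $e\in\inte C$ with $\dist{e}{\R^m\setminus C}=R$ and define
$$
  F(x)=\ball{e}{\max\{R-u(x),0\}}.
$$
This mapping is Lipschitz with constant $1$, and $F(x)\subseteq C$ iff
$u(x)\ge0$. Since $u<R$ on $V$, for $x$, $r$ and $z$ as above one has
$$
  \ball{F(z)}{(1+\theta)r}=\ball{e}{R-u(z)+(1+\theta)r}
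  \subseteq\ball{e}{R-u(x)+r}=\ball{F(x)}{r}.
$$
Thus $(\ref{in:incr})$ holds with $\alpha=1+\theta$.
\end{proof}

\subsection{Volume of enlargements}

Part (i) of the next lemma goes back to Kneser \cite{Knes51}. Part (ii) says
that the exponent drops from $n$ to $n-1$ for balls whose central part is
already covered. It is in the spirit of the Hotelling--Naiman bound for the
volume of a tube around a curve (see \cite{JohSie89}).

\begin{lemma}   \label{lem:sweep}
Let $G\subseteq\R^n$ be open and bounded, and let $\rho,c>0$.

(i) If $G$ is a union of open balls of radius $\rho$, then
$$
  \vol(G+c\Oball)\le(1+c/\rho)^n\,\vol(G).
$$

(ii) If $E=G\cup\bigcup_{i\in I}\oball{z_i}{\rho_i}$ is bounded, where
$\rho_i>0$ and $\oball{z_i}{\rho}\subseteq G$ for every $i\in I$, then
$$
  \vol(E+c\Oball)-\vol(G+c\Oball)\le(1+c/\rho)^{n-1}\,[\vol(E)-\vol(G)].
$$
\end{lemma}

\begin{proof}
By the Lindel\"of property and monotone convergence, it is enough to consider
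finitely many balls.

(i) Let $V_i$ be the Voronoi cell of the center $z_i$. As $V_i$ is convex, the
homothety with center $z_i$ and ratio $\rho/(\rho+c)$ maps
$(G+c\Oball)\cap V_i=\oball{z_i}{\rho+c}\cap V_i$ into $G\cap V_i$. It remains
to sum over $i$.

(ii) Both sides telescope when the balls are added one at a time, so one can
assume that $E=G\cup\oball{z}{\rho_1}$. Let
$x\in(E+c\Oball)\setminus(G+c\Oball)$. Then $\dist{x}{G}\ge c$ and
$\rho+c\le|x-z|<\rho_1+c$. The point
$$
  \Psi(x)=x-c\,\frac{x-z}{|x-z|}
$$
lies in $\oball{z}{\rho_1}$. It does not lie in the open set $G$, since
otherwise $\dist{x}{G}<c$. In polar coordinates around $z$, the injective
mapping $\Psi$ replaces the radius $s$ with $s-c$, and
$s^{n-1}\le(1+c/\rho)^{n-1}(s-c)^{n-1}$ for $s\ge\rho+c$. Integration gives the
assertion.
\end{proof}


\section{Dimension of the boundary of solution sets} \label{Sect3}

All the upper estimates in the paper derive from the following geometric
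result. The term $-r$ in its hypothesis is needed only in Section \ref{Sect4}.

\begin{theorem}[Volume estimate under twisted cones]   \label{thm:volume}
Let $Z\subseteq\R^n$ be nonempty and bounded, let $\theta\in(0,1]$ and let
$0<2r<\theta T$. Suppose that from every $x\in Z$ there is a path $\gamma_x$
with
$$
  \dist{\gamma_x(t)}{Z}\ge\theta t-r,\quad\forall t\in[0,2T].
$$
Then
\begin{equation}   \label{in:volume}
  \vol(Z+r\Oball)\le\frac{4\cdot3^n}{\theta^{n+2}}
  \left(\frac rT\right)^{\theta^{n-1}}\vol(Z+3T\Oball).
\end{equation}
\end{theorem}

\begin{proof}
One can assume $\theta<1$, as the case $\theta=1$ follows by letting
$\theta\uparrow1$. Put $\beta=\theta^{n-1}$ and $\tau=2r/\theta<T$. For
$t\in[0,T]$ consider the open sets
$$
  E_t=\bigcup_{x\in Z}\ \bigcup_{s\in[t,T]}\oball{\gamma_x(s+\tau)}{\theta s}
  \subseteq Z+3T\Oball,
$$
which decrease as $t$ grows. Let $M=\vol(E_0)$ and $v(t)=M-\vol(E_t)$. The
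function $v$ is nonnegative and nondecreasing.

\smallskip
{\it Step 1: enlargements of $E_t$.} Fix $t\in(0,T)$ and $c>0$, and take a
partition $t=t_0<\dots<t_N=T$ with mesh $h<\theta t$. The set $E_{t_{j-1}}$ is
obtained from $E_{t_j}$ by adding balls with centers $\gamma_x(s+\tau)$,
$s\in[t_{j-1},t_j]$. For these centers,
$$
  \oball{\gamma_x(s+\tau)}{\theta t_j-h}\subseteq
  \oball{\gamma_x(t_j+\tau)}{\theta t_j}\subseteq E_{t_j}.
$$
So Lemma \ref{lem:sweep}(ii) gives
$$
  \vol(E_{t_{j-1}}+c\Oball)-\vol(E_{t_j}+c\Oball)\le
  \left(1+\frac{c}{\theta t_j-h}\right)^{n-1}[v(t_j)-v(t_{j-1})].
$$
Sum over $j$, let $h\to0$, and estimate $\vol(E_T+c\Oball)$ by Lemma
\ref{lem:sweep}(i). After subtracting $\vol(E_t)=\vol(E_T)+v(T)-v(t)$, one
finds
\begin{align*}
  \vol((E_t+c\Oball)\setminus E_t)\le{}&
  \left[\left(1+\frac c{\theta T}\right)^n-1\right]\vol(E_T)\\
  &+\int_t^T\left[\left(1+\frac c{\theta s}\right)^{n-1}-1\right]dv(s),
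\end{align*}
with a Riemann--Stieltjes integral. Write $c=a\theta t$. By convexity,
$(1+a\xi)^k-1\le\xi[(1+a)^k-1]$ for $\xi\in[0,1]$ and $k\ge1$. Hence, for every
$a>0$,
\begin{equation}   \label{in:collar}
\begin{split}
  \frac{\vol((E_t+a\theta t\Oball)\setminus E_t)}{t}\le{}&
  [(1+a)^n-1]\frac{\vol(E_T)}T\\
  &+[(1+a)^{n-1}-1]\int_t^T\frac{dv(s)}s .
\end{split}
\end{equation}
Note also that $\vol(E_T)+v(T)=M$ and that, by parts,
\begin{equation}   \label{eq:parts}
  \int_t^T\frac{dv(s)}s=\frac{v(T)}T-\frac{v(t)}t+\int_t^T\frac{v(s)}{s^2}\,ds .
\end{equation}

\smallskip
{\it Step 2: a differential inequality.} For $s<t$ one has
$\theta s+(t-s)\le t$, and so
$\oball{\gamma_x(s+\tau)}{\theta s}\subseteq\oball{\gamma_x(t+\tau)}{t}$.
It follows that $E_0\subseteq E_t+(1-\theta)t\Oball$. Thus, for
$1+a=1/\theta$, the left-hand side of $(\ref{in:collar})$ is at least $v(t)/t$.
In view of $(\ref{eq:parts})$, this yields
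$$
  \frac{v(t)}t\le(\theta^{-n}-1)\frac MT+\left(\frac1\beta-1\right)
  \left(-\frac{v(t)}t+\int_t^T\frac{v(s)}{s^2}\,ds\right),
$$
that is
$$
  \frac{v(t)}t\le\frac{1-\theta^n}{\theta}\,\frac MT
  +(1-\beta)\int_t^T\frac{v(s)}{s^2}\,ds .
$$
As $n\ge2$, one has $1-\theta^n\le1-\beta^2\le2(1-\beta)$. Therefore the
function
$$
  J(t)=\frac{2M}{\theta T}+\int_t^T\frac{v(s)}{s^2}\,ds,
$$
which is locally Lipschitz on $(0,T]$, satisfies
$-tJ'(t)=v(t)/t\le(1-\beta)J(t)$ almost everywhere. This means that
$t^{1-\beta}J(t)$ is nondecreasing, whence
\begin{equation}   \label{in:J}
  tJ(t)\le\frac{2M}\theta\left(\frac tT\right)^\beta,\quad\forall t\in(0,T].
\end{equation}

\smallskip
{\it Step 3: conclusion.} By hypothesis,
$\dist{\gamma_x(s+\tau)}{Z}\ge\theta s+r$, so $Z+r\Oball$ does not meet
$E_\tau$. On the other hand, for $x\in Z$,
$$
  \oball{x}{r}\subseteq\oball{\gamma_x(2\tau)}{\theta\tau+2\tau}
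  \subseteq E_\tau+2\tau\Oball .
$$
Apply $(\ref{in:collar})$ with $t=\tau$ and $a=2/\theta$, and then
$(\ref{eq:parts})$ and $(\ref{in:J})$:
\begin{align*}
  \vol(Z+r\Oball)&\le\left(\frac3\theta\right)^n\tau
  \left(\frac{\vol(E_T)}T+\int_\tau^T\frac{dv(s)}s\right)\\
  &\le\left(\frac3\theta\right)^n\tau J(\tau)
  \le\frac{2\cdot3^n}{\theta^{n+1}}\left(\frac{2r}{\theta T}\right)^\beta M .
\end{align*}
Since $(2/\theta)^\beta\le2/\theta$ and $M\le\vol(Z+3T\Oball)$, inequality
$(\ref{in:volume})$ follows.
\end{proof}

The main result can now be stated. Its covering estimate is uniform in
location and scale, so it bounds the Assouad dimension as well.

\begin{theorem}[Dimension bound under metric $C$-increase]   \label{thm:main}
Let $\bar x$ be a solution to $(\IGE)$ lying on $\bd\Sol$. Suppose that:

(i) $F$ is metrically $C$-increasing around $\bar x$ with constant $\alpha$;

(ii) $F$ is Lipschitz around $\bar x$ with constant $\ell$.

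\noindent Put $\theta=(\alpha-1)/\ell$. Then there are $\rho>0$ and
$\kappa=\kappa(n,\theta)$ such that, whenever $x\in\ball{\bar x}{\rho}$ and
$0<r<R\le\rho$, the set $\bd\Sol\cap\ball{x}{R}$ can be covered by at most
\begin{equation}   \label{in:cover}
  \kappa\,(R/r)^{\,n-\theta^{n-1}}
\end{equation}
balls of radius $r$. In particular, $\bd\Sol\cap\ball{\bar x}{\rho}$ has finite
Hausdorff measure of dimension $n-\theta^{n-1}$, and
$$
  \dimM(\bd\Sol;\bar x)\le
  n-\left(\frac{{\rm inc}_C(F;\bar x)-1}{{\rm lip}(F;\bar x)}\right)^{n-1}.
$$
\end{theorem}

\begin{proof}
Take $\delta$ from Proposition \ref{pro:paths}, set $\rho=\delta/2$, and let
$Z=\bd\Sol\cap\ball{x}{R}$, which one may assume to be nonempty. Then
$Z\subseteq\ball{\bar x}{\delta}$ and $\mu=0$ on $Z$. By $(\ref{in:ascent})$
and the Lipschitz property of $\mu$,
$$
  \dist{\gamma_z(t)}{Z}\ge\theta t,\quad\forall z\in Z,\ \forall t\in[0,2R].
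$$
Theorem \ref{thm:volume}, with $T=R$, gives
$$
  \vol(Z+\tfrac r2\Oball)\le\kappa'(n,\theta)\,R^n(r/R)^{\theta^{n-1}}
$$
for $r<\theta R$. For $r\ge\theta R$ the same bound is trivial, after enlarging
$\kappa'$. Now take a maximal $r$-separated subset of $Z$. The balls of radius
$r$ centered at its points cover $Z$, whereas the open balls of radius $r/2$
are disjoint and lie in $Z+\frac r2\Oball$. This proves $(\ref{in:cover})$, and
with it the assertion on the Hausdorff measure. The last inequality is obtained
by letting $\alpha\to{\rm inc}_C(F;\bar x)$ and $\ell\to{\rm lip}(F;\bar x)$.
\end{proof}

Recall that a bounded domain $\Omega\subseteq\R^n$ is a John domain with
constant $\theta\in(0,1]$ if every $x\in\Omega$ can be joined in $\Omega$ to a
fixed point $x_0$ by a curve $\gamma$, parameterized by arc length, with
$\dist{\gamma(t)}{\bd\Omega}\ge\theta t$.

\begin{corollary}[John domains]   \label{cor:john}
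The boundary of a John domain in $\R^n$ with constant $\theta$ has Assouad,
Minkowski and Hausdorff dimension at most $n-\theta^{n-1}$, and finite
Hausdorff measure of that dimension.
\end{corollary}

\begin{proof}
Let $\delta=\dist{x_0}{\bd\Omega}/2$. Curves starting near $\bd\Omega$ have
length at least $\delta$. By the Arzel\`a--Ascoli theorem, from each point of
$\bd\Omega$ there is then a path with $\dist{\gamma(t)}{\bd\Omega}\ge\theta t$
on $[0,\delta]$. The preceding proof gives the bound $(\ref{in:cover})$ for all
the sets $\bd\Omega\cap\ball{x}{R}$ with $R\le\delta/2$, and $\bd\Omega$ is
compact.
\end{proof}

\begin{remark}
The sufficient condition for metric $C$-increase given in \cite{Uder18}
requires a strict prederivative $H$ of $F$ at $\bar x$, along with
$u\in\Uball$ and $\eta>0$ such that $H(u)+\eta\Uball\subseteq C$. In that case
$F(x+tu)\subseteq F(x)+tH(u)+\frac\eta2t\Uball$ for $x$ near $\bar x$ and small
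$t>0$, so $\mu(x+tu)\ge\mu(x)+\eta t/2$. If $F$ is Lipschitz, $\bd\Sol$ is then
locally a Lipschitz graph. The examples below show that this is a feature of
the sufficient condition, and not of metric increase itself.
\end{remark}

\begin{example}[Fractal boundaries for every $\theta<1$]   \label{ex:koch}
Let $\theta\in(0,1)$. A closed set $A\subseteq\R^n$ will be constructed which
is $\theta$-John around a point $\bar x\in\bd A$ and satisfies
\begin{equation}   \label{in:koch}
  \dimH(\bd A\cap\ball{\bar x}{\rho})\ge n-1+\frac{1-\theta}{500},
  \quad\forall\rho>0 .
\end{equation}
It is enough to treat $n=2$, because one can then pass to $A\times\R^{n-2}$.
Identify $\R^2$ with the complex plane and put
$$
  \varphi=\sqrt{\frac{1-\theta^2}{328}}<\frac1{18},\qquad
  \lambda=\frac1{2\cos\varphi}.
$$
Let $\Delta$ be the triangle with base $[0,1]$ and apex $\lambda e^{i\varphi}$.
The similarities
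$$
  f_1(z)=\lambda e^{i\varphi}\overline z,\qquad
  f_2(z)=\lambda e^{i\varphi}+\lambda e^{-i\varphi}\overline z
$$
map $\Delta$ onto two subtriangles that meet only at the apex. Their attractor
$K\subseteq\Delta$ is a von Koch arc from $0$ to $1$. By the formula for
self-similar sets (see \cite[Theorem 9.3]{Falc03}),
$$
  \dimH K=\frac{\log2}{\log(2\cos\varphi)}\ge1+\frac{\varphi^2}{2\log2}
  \ge1+\frac{1-\theta}{500}.
$$

\smallskip
{\it Chords of $K$.} The triangles $f_{i_1}\circ\dots\circ f_{i_k}(\Delta)$ of
generation $k$, in lexicographic order, have oriented bases of length
$\lambda^k$ that form a polygonal line from $0$ to $1$. Each base makes an
angle $\varphi$ with the base of its parent. Since $f_1\circ f_1$ and
$f_2\circ f_2$ are homotheties of positive ratio, two consecutive bases are
both within an angle $2\varphi$ of the base of their last common ancestor, and
hence within $4\varphi$ of each other.

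For each $x\in K$ fix nested triangles $\Delta_k(x)$ shrinking to $x$. Let
$a_k(x)$ be the arguments of their bases, chosen so that $a_0(x)=0$ and
$|a_{k+1}(x)-a_k(x)|=\varphi$. Given $y\in K\setminus\{x\}$, let $k$ be the
first generation in which $\Delta_k(x)$ and $\Delta_k(y)$ are neither equal nor
consecutive. They are then separated by one or two triangles. Up to sign, $y-x$
is the sum of the bases of the latter and of two vectors of length at most
$\lambda^k$, which lie within an angle $\varphi$ of the bases of $\Delta_k(x)$
and $\Delta_k(y)$, respectively. All the summands are within
$13\varphi<\pi/3$ of the direction $a_k(x)$. So the same is true of their sum,
and
$$
  \lambda^k/2\le|y-x|\le4\lambda^k .
$$

\smallskip
{\it Twisted cones.} For $r>0$ define $a_x(r)$ by $a_x(\lambda^k)=a_k(x)$, by
affine interpolation in $\log r$, and by $a_x(r)=0$ for $r\ge1$. As
$\log(1/\lambda)\ge1/2$, one has $|ra_x'(r)|\le2\varphi$ almost everywhere. Put
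$\nu_x(r)=ie^{ia_x(r)}$. With $s=|y-x|/r$, the description of chords gives
$$
  |\langle y-x,\nu_x(r)\rangle|\le\varphi rs\,(13+2\log4+2|\log s|)
  \le9\varphi r(1+s^2),
$$
because $16s\le8(1+s^2)$ and $2s|\log s|\le1+s^2$. Hence the curve
$\sigma_x(t)=x+t\nu_x(18\varphi t)$ satisfies, for every $y\in K$,
$$
  |\sigma_x(t)-y|^2\ge t^2+|y-x|^2-(324\varphi^2t^2+|y-x|^2)
  =(1-324\varphi^2)t^2 .
$$
Its speed is at most $(1+4\varphi^2)^{1/2}$, since $\nu_x'$ is orthogonal to
$\nu_x$. As $(1-324\varphi^2)/(1+4\varphi^2)\ge\theta^2$, a linear change of
time produces a path $\gamma_x$ from $x$ with
$\dist{\gamma_x(t)}{K}\ge\theta t$.

\smallskip
{\it The set $A$.} Complete $K$ to a Jordan curve by the lower semicircle with
diameter $[0,1]$, and let $2T>0$ be the distance of $K'=f_1(f_2(K))$ from the
semicircle. For $x\in K'$, the connected set
$P_x=\bigcup_{0<t\le T}\oball{\gamma_x(t)}{\theta t}$ misses the Jordan curve,
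so it lies in one of the two complementary components. For one of them, say
$\Omega$, the set $Z=\{x\in K':\ P_x\subseteq\Omega\}$ has
$\dimH Z=\dimH K$. Let $A=\cl\bigcup_{x\in Z}P_x$. By Remark
\ref{rem:unions}(ii), $A$ is $\theta$-John around each of its points. Moreover
$Z\subseteq A\subseteq\cl\Omega$, and each point of $Z$ is a limit of points of
the other component, so $Z\subseteq\bd A$. By compactness, there is
$\bar x\in\cl Z$ all of whose neighbourhoods meet $Z$ in a set of dimension
$\dimH Z$. This proves $(\ref{in:koch})$.
\end{example}

The exponent $n-1$ for small $\theta$ is familiar from John domains (see
\cite{KosRoh97,Niem06}). An example is given because the closure of a John
domain may have a much smaller boundary than the domain, whereas a closed set
is needed here.

\begin{example}[Nearly full dimension for small $\theta$]   \label{ex:grid}
Let $p\ge2$ be an integer so large that $\sigma=n2^{(1-p)(n-1)}$ satisfies
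$4p\sigma\le1$, and put $b=2^{-p-1}$. Let $\bar x=(1/3,\dots,1/3)$. For
$k\ge0$, let $Q_k$ be the closed dyadic cube of side
$2^{-\lfloor\sqrt k\rfloor}$ containing $\bar x$, and let $\Gamma_k$ consist of
the points of $Q_k$ with at least $n-1$ coordinates in $2^{-k}\Z$. The set
$$
  A=\{\bar x\}\cup\bigcup_{k\ge0}\ball{\Gamma_k}{b2^{-k-1}}
$$
is closed, because the terms of the union shrink to $\bar x$.

\smallskip
{\it Twisted cones.} Given a point of $\Gamma_k$, $k\ge1$, round its
coordinates down to multiples of $2^{1-k}$ one at a time, beginning with the
one outside $2^{-k}\Z$, if any. The lowest vertex of $Q_k$ lies in
$2^{1-k}\Z^n$, so this describes a polygonal line in $\Gamma_k$, of length at
most $n2^{1-k}$, ending in $\Gamma_{k-1}$. From a point of
$\ball{\Gamma_k}{b2^{-k-1}}$, move at unit speed to a nearest point of
$\Gamma_k$, follow these lines down to $\Gamma_0$, and rest there. During the
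first move, the ball of radius $t$ around the current point lies in $A$. While
the line in $\Gamma_j$ is being followed, one has $t\le4n2^{-j}$, and the ball
of radius $b2^{-j-1}$ lies in $A$. At rest, the ball of radius $b/2$ lies in
$A$. Together with Remark \ref{rem:unions}(i), this shows that $A$ is
$\theta_p$-John around $\bar x$, with $\delta=1$ and $\theta_p=b/(8n)$.

\smallskip
{\it Counting boundary cubes.} Write binary expansions of points of $[0,1]^n$
as sequences of letters from $\{0,1\}^n$. Call a word admissible if, along
every block of $p$ consecutive letters, at least two coordinates are
nonconstant. At most $\sigma2^{np}$ blocks are excluded. So the numbers $N_L$
of admissible words of length $L$, with $N_0=1$ and $N_L=0$ for $L<0$, satisfy
$$
  N_{L+1}\ge2^nN_L-\sigma2^{np}N_{L+1-p}.
$$
A standard induction from combinatorics on words gives $N_{L+1}\ge\Lambda N_L$,
with $\Lambda=2^n(1-2\sigma)$. Indeed, the inductive hypothesis implies
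$N_{L+1-p}\le\Lambda^{1-p}N_L$, and $(1-2\sigma)^{1-p}\le2$.

For large $k$ put $j=\lfloor\sqrt k\rfloor$. Form a sequence from the first $j$
letters of $\bar x$, an admissible word of length $k-j$, and a tail in which
each letter is the complement of the preceding one. Every block of $p+1$
letters contains either two consecutive complementary letters or $p$
consecutive letters of the admissible word. Hence, for every $l\ge0$, the point
with this expansion has two coordinates at distance at least $b2^{-l}$ from
$2^{-l}\Z$. It therefore lies outside $A$, unless it is $\bar x$. Thus at least
$\Lambda^{k-j}-1$ dyadic cubes of side $2^{-k}$ in $Q_k$ contain a point
outside $A$. Their vertices belong to $A$, so all of them meet $\bd A$. It
follows that $\bar x\in\bd A$ and
\begin{equation}   \label{in:grid}
  \dimM(\bd A;\bar x)\ge\log_2\Lambda\ge n-4\sigma=n-4n(32n\theta_p)^{n-1}.
\end{equation}
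\end{example}

\begin{theorem}[Order of the largest dimension]   \label{thm:sharp}
Let $\inte C\ne\varnothing$. For $\theta\in(0,1]$, let $D_n(\theta)$ be the
supremum of $\dimM(\bd\Sol;\bar x)$ over all mappings
$F:\R^n\rightrightarrows\R^m$ with increase ratio $\theta$ around a solution
$\bar x\in\bd\Sol$. Then the inequalities $(\ref{in:summary})$ hold, with $c_n$
depending only on $n$. In particular,
$$
  \frac{1-\theta}{500}\le D_n(\theta)-(n-1)\le(n-1)(1-\theta).
$$
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:main}, and
$1-\theta^{n-1}\le(n-1)(1-\theta)$. For the lower bounds, by Proposition
\ref{pro:realize} it suffices to exhibit closed $\theta$-John sets. The first
one is given by Example \ref{ex:koch} if $\theta<1$, and by a half-space if
$\theta=1$. If $\theta$ is below a threshold depending only on $n$, Example
\ref{ex:grid} applies with $p$ such that $\theta\le\theta_p<2\theta$, and
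$(\ref{in:grid})$ gives $D_n(\theta)\ge n-4n(64n\theta)^{n-1}$. Above the
threshold, the second lower bound follows from $D_n(\theta)\ge n-1$ by
enlarging $c_n$.
\end{proof}

The constants in the lower bounds have not been optimized, and the exact value
of $D_n(\theta)$ for $0<\theta<1$ is not determined here.


\section{An application to constraint tolerances} \label{Sect4}

The points described in Example \ref{ex:tol} need not be close to $\bd\Sol$,
because the margin may vanish in the interior of $\Sol$. This happens, for
instance, with $F(x)=\{|x_1|\}$ and $C=[0,+\infty)$. Their volume is therefore
not controlled by Theorem \ref{thm:main}, but Theorem \ref{thm:volume} still
applies to them.

\begin{proposition}[Volume of the nearly active set]   \label{pro:tol}
Let $F$ have increase ratio $\theta$ around $\bar x\in\Sol$. Then there are
$\delta,\kappa>0$ such that, for every $\epsilon>0$, the set
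$$
  Z_\epsilon=\{x\in\ball{\bar x}{\delta}:\ F(x)\subseteq C+\epsilon\Uball,\
  F(x)+\epsilon\Uball\not\subseteq C\}
$$
satisfies
$$
  \vol(Z_\epsilon)\le\kappa\,\epsilon^{\theta^{n-1}}.
$$
\end{proposition}

\begin{proof}
Take $\delta$ from Proposition \ref{pro:paths}. By Remark \ref{rem:margin}(i),
$Z_\epsilon$ is the set of points of $\ball{\bar x}{\delta}$ where
$-\epsilon\le\mu<\epsilon$. For $x,y\in Z_\epsilon$ and $t\in[0,\delta]$,
inequality $(\ref{in:ascent})$ gives
$$
  \ell\,|\gamma_x(t)-y|\ge\mu(\gamma_x(t))-\mu(y)\ge\theta\ell t-2\epsilon .
$$
If $\epsilon<\theta\ell\delta/8$, the assertion follows from Theorem
\ref{thm:volume} with $T=\delta/2$ and $r=2\epsilon/\ell$. For larger
$\epsilon$ it is enough to use $Z_\epsilon\subseteq\ball{\bar x}{\delta}$.
\end{proof}

Conversely, $Z_\epsilon$ contains every point of $\ball{\bar x}{\delta}$ at
distance less than $\epsilon/\ell$ from $\bd\Sol\cap\ball{\bar x}{\delta}$. So
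no exponent larger than $n-D_n(\theta)$ can be valid for all systems with ratio
$\theta$. By Theorem \ref{thm:sharp}, the linear decay of $\vol(Z_\epsilon)$
known for regular smooth constraints is guaranteed by the increase ratio if and
only if $\theta=1$. This contrasts with the error bound of \cite{Uder18}, which
is linear for every $\alpha>1$ and in which $\alpha$ affects only the constant.


\begin{thebibliography}{99}

\bibitem{CzaThi18} M.-O. Czarnecki and L. Thibault, {\it Sublevel
representations of epi-Lipschitz sets and other properties}, Math. Program.
{\bf 168} (2018), 555--569.

\bibitem{Falc03} K. Falconer, {\it Fractal Geometry: Mathematical Foundations
and Applications}, 2nd ed., Wiley, Chichester, 2003.

\bibitem{John61} F. John, {\it Rotation and strain}, Comm. Pure Appl. Math.
{\bf 14} (1961), 391--413.

\bibitem{JohSie89} I. Johnstone and D. Siegmund, {\it On Hotelling's formula
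for the volume of tubes and Naiman's inequality}, Ann. Statist. {\bf 17}
(1989), 184--194.

\bibitem{Knes51} M. Kneser, {\it \"Uber den Rand von Parallelk\"orpern}, Math.
Nachr. {\bf 5} (1951), 241--251.

\bibitem{KosRoh97} P. Koskela and S. Rohde, {\it Hausdorff dimension and mean
porosity}, Math. Ann. {\bf 309} (1997), 593--609.

\bibitem{MarSar79} O. Martio and J. Sarvas, {\it Injectivity theorems in plane
and space}, Ann. Acad. Sci. Fenn. Ser. A I Math. {\bf 4} (1979), 383--401.

\bibitem{MatVuo90} P. Mattila and M. Vuorinen, {\it Linear approximation
property, Minkowski dimension, and quasiconformal spheres}, J. London Math.
Soc. (2) {\bf 42} (1990), 249--266.

\bibitem{Niem06} T. Nieminen, {\it Generalized mean porosity and dimension},
Ann. Acad. Sci. Fenn. Math. {\bf 31} (2006), 143--172.

\bibitem{Sall91} A. Salli, {\it On the Minkowski dimension of strongly porous
fractal sets in $\R^n$}, Proc. London Math. Soc. (3) {\bf 62} (1991), 353--372.

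\bibitem{Trot81} D.A. Trotsenko, {\it Properties of regions with a nonsmooth
boundary} (Russian), Sibirsk. Mat. Zh. {\bf 22} (1981), no. 4, 221--224.

\bibitem{Uder19} A. Uderzo, {\it On some generalized equations with metrically
$C$-increasing mappings: solvability and error bounds with applications to
optimization}, Optimization {\bf 68} (2019), 227--253.

\bibitem{Uder18} A. Uderzo, {\it On finite-dimensional set-inclusive constraint
systems: local analysis and related optimality conditions}, arXiv:1811.09490
(2018).

\bibitem{Uder20} A. Uderzo, {\it On the quantitative solution stability of
parameterized set-valued inclusions}, arXiv:2003.03153 (2020).

\bibitem{Uder24} A. Uderzo, {\it On some global implicit function theorems for
set-valued inclusions with applications to parametric vector optimization},
arXiv:2405.01123 (2024).

\end{thebibliography}

\end{document}
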